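\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Fixed-$T$ Dynamic Spatial Panels with Common Shocks:\\
A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{bai-chen-2026} show that a Gaussian quasi-maximum likelihood estimator of a dynamic spatial panel with random factor loadings is consistent and asymptotically normal when $N$ is large and $T$ is fixed.
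We give a short, self-contained proof of their theorem under the same assumptions.
One derivative of the stacked likelihood delivers the whole score, already centered.
One triangle inequality at the true parameter bounds its martingale increments.
One telescoping sum, in which the predictable variance enters through a bounded weight, gives the normal limit.
The proof invokes no central limit theorem and needs no moment bounds away from the true parameter.
\end{abstract}

\section{Introduction}

In a spatial panel, a shock to one unit reaches the others through the network and carries over to later periods.
The unit-level scores of a likelihood are therefore dependent even when the underlying disturbances are independent.
When the panel is short, inference has to rest on these dependent cross-sectional terms.
This paper gives an elementary derivation of the resulting limit distribution.

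The setting is that of \citet{bai-chen-2026}.
Outcomes depend on their own past, on neighboring outcomes, on regressors, and on common shocks whose loadings are projected on observed controls.
Their main result, Theorem~1, states that the Gaussian quasi-maximum likelihood (QML) estimator is consistent and $\sqrt N$-asymptotically normal with a sandwich covariance matrix.
The disturbances need not be Gaussian.

The result draws on two literatures.
In spatial econometrics, \citet{kelejian-prucha-2001} split linear-quadratic forms into martingale differences to obtain a central limit theorem, which \citet{lee-2004} applied to quasi-likelihood scores.
\citet{yang-2018}, \citet{kuersteiner-prucha-2020}, and \citet{li-yang-2021} develop this method for short panels.
In probability, the martingale central limit theorem is due in its modern form to \citet{brown-1971} and \citet{dvoretzky-1972}.
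We keep the martingale decomposition of this earlier work, since one hypothesis of the theorem is stated in terms of it.

The simplification rests on two observations.
First, the stacked criterion depends on the parameters only through a Jacobian matrix, a mean vector, and a covariance matrix.
If we differentiate it in an arbitrary direction before separating units or parameters, the two log determinants supply exactly the term that centers the score.
The martingale increments and their moments can then be read off for all parameters at once.
Second, let $V_k$ be the predictable variance accumulated over the first $k$ units, and let $s$ be the limiting total.
Multiplying the complex exponential of the partial sum by $\exp(-|V_k-s|/2)$ gives a bounded process whose drift is controlled by a telescoping sum.
This yields normality in a few lines, with no stopping time and no Lindeberg condition.

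Two existing routes serve as benchmarks.
\citet{bai-chen-2026} compute eight blocks of the score separately and center the spatial and dynamic blocks by separate trace identities.
They deduce a conditional Lindeberg condition from a lemma that bounds the contributions and their derivatives uniformly near the true parameter, and then apply a martingale central limit theorem from \citet{hall-heyde-1980}.
Their lemma also supports their covariance estimator, a separate result that we do not treat.
The other route is to quote a central limit theorem for linear-quadratic forms, in a version that allows dependence within a unit.
That moves the work into the quoted theorem, whose standard proof needs both moment calculations and the martingale central limit theorem.
The argument below replaces all of these steps.
Beyond calculus and the basic moment inequalities, it uses only L\'evy's continuity theorem.

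Section~\ref{sec:model} sets out the model and the criterion.
Section~\ref{sec:theory} proves the theorem, using one inequality established in Appendix~\ref{app:cf}.
Section~\ref{sec:extensions} treats extensions of the model, and Section~\ref{sec:conclusion} concludes.

\section{Dynamic Spatial Panel Model and Working Likelihood}\label{sec:model}

\subsection{Model}

For $t=1,\dots,T$, the cross section $y_t\in\R^N$ satisfies
\begin{equation}\label{eq:model}
y_t=\rho Wy_t+\phi y_{t-1}+X_t\beta+\mathbf 1_N\delta_t+\Lambda f_t+\varepsilon_t .
\end{equation}
Here $W$ is a known weights matrix, $\Lambda=(\lambda_1,\dots,\lambda_N)'$ contains the loadings, and $F=(f_1,\dots,f_T)'$ is a $T\times r$ parameter whose top block is normalized to $I_r$.
A subscript $i$ denotes the time path of a unit, so $y_i,\varepsilon_i\in\R^T$ and $X_i$ has $T$ rows.
Put $\mathcal C_N=\sigma(y_0,X_1,\dots,X_T,W)$ and $\E_N=\E(\,\cdot\mid\mathcal C_N)$.
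Let $z_i$ be a $\mathcal C_N$-measurable vector of controls of fixed dimension.
\citet{bai-chen-2026} build it from regressor summaries, the initial outcome, and their spatial lags, but its form plays no role here.
Fix $\zeta>0$ and $C<\infty$.

\begin{assumption}[Idiosyncratic errors]\label{ass:errors}
Given $\mathcal C_N$, the $\varepsilon_i$ are iid and jointly independent of $\Lambda$.
They have mean zero, diagonal covariance matrix $D_\varepsilon$, and $\E_N\|\varepsilon_i\|^{4+\zeta}\le C$.
\end{assumption}

\begin{assumption}[Random loadings]\label{ass:loadings}
We have $\lambda_i=Az_i+\eta_i$.
Given $\mathcal C_N$, the $\eta_i$ are iid with mean zero, positive definite covariance matrix $\Sigma_\eta$, and $\E_N\|\eta_i\|^{4+\zeta}\le C$.
\end{assumption}

Let $\alpha$ collect the free coordinates of $(\rho,\phi,\beta,\delta,A,F,\Sigma_\eta,D_\varepsilon)$, where $\delta=(\delta_1,\dots,\delta_T)'$.
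Its dimension is fixed, and its true value is $\alpha_0$.

\subsection{Stacked System and Sample Criterion}

Stack the unit paths into $y\in\R^{NT}$.
For stacked vectors and matrices, subscripts $i$ and $ij$ denote blocks of size $T$ and $T\times T$.
Matrix norms are operator norms.
Let $L_T$ be the $T\times T$ matrix with ones on the first subdiagonal and zeros elsewhere, and let $\iota=(1,0,\dots,0)'\in\R^T$.
Define
\begin{equation*}
\begin{aligned}
J(\alpha)&=(I_N-\rho W)\otimes I_T-\phi I_N\otimes L_T,
&\qquad
\Sigma(\alpha)&=F\Sigma_\eta F'+D_\varepsilon,\\
h_i(\alpha)&=X_i\beta+\phi y_{i0}\iota+\delta+FAz_i,
&
\Gamma(\alpha)&=I_N\otimes\Sigma(\alpha),
\end{aligned}
\end{equation*}
and the residual $e(\alpha)=J(\alpha)y-h(\alpha)$.
When the coordinates are ordered by time, $J(\alpha)$ is block triangular, so $\det J(\alpha)=\det(I_N-\rho W)^T$.
The criterion $\ell_N$ of \citet{bai-chen-2026} is therefore given by
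\begin{equation}\label{eq:criterion}
N\ell_N(\alpha)
=\log|\det J(\alpha)|-\tfrac12\log\det\Gamma(\alpha)
-\tfrac12e(\alpha)'\Gamma(\alpha)^{-1}e(\alpha).
\end{equation}
The QML estimator $\widehat\alpha$ maximizes $\ell_N$.

From now on, an omitted argument means evaluation at $\alpha_0$.
By \eqref{eq:model}, $e_i=F\eta_i+\varepsilon_i$.
Assumptions~\ref{ass:errors} and~\ref{ass:loadings} thus imply that the $e_i$ are independent given $\mathcal C_N$ and that, for a constant $c$,
\begin{equation}\label{eq:residuals}
\E_Ne_i=0,\qquad
\E_Ne_ie_i'=\Sigma,\qquad
\bigl(\E_N\|e_i\|^{4+\zeta}\bigr)^{1/(4+\zeta)}\le c .
\end{equation}
The reduced form is $y=J^{-1}(h+e)$.
The responses of the spatial lag and the time lag to $e$, and the conditional means of these lags, are
\begin{equation*}
\mathcal W=(W\otimes I_T)J^{-1},\quad
\mathcal L=(I_N\otimes L_T)J^{-1},\quad
\bar w_i=(\mathcal Wh)_i,\quad
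\bar y_{i,-1}=y_{i0}\iota+(\mathcal Lh)_i .
\end{equation*}

\section{Limit Theory for Large \texorpdfstring{$N$}{N} and Fixed \texorpdfstring{$T$}{T}}\label{sec:theory}

The symbols $\pto$ and $O_p$ refer to the joint law of the design and the disturbances, and the limits $\ell_\infty$, $H$, and $\Omega$ below are nonrandom.
A deterministic design is allowed, so everything also applies conditionally along any sequence of designs that satisfies the assumptions.

\subsection{Regularity Conditions}

Let $S_N=\nabla_\alpha\ell_N(\alpha_0)$ and $\mathcal F_i=\mathcal C_N\vee\sigma(e_1,\dots,e_i)$.
The score contributions are
\begin{equation}\label{eq:doob}
g_i=\E(NS_N\mid\mathcal F_i)-\E(NS_N\mid\mathcal F_{i-1}).
\end{equation}
Any martingale differences for this filtration that sum to $NS_N$ must equal the $g_i$.
In particular, these are the rearranged contributions of \citet{bai-chen-2026}; Remark~\ref{rem:agreement} checks this directly.

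\begin{assumption}[Regularity]\label{ass:regularity}
\leavevmode
\begin{enumerate}
\item[(i)]
The parameter space is compact, with $\alpha_0$ in its interior.
On it, $I_N-\rho W$ is nonsingular, $\Sigma(\alpha)$ is positive definite, and $\sup_\alpha|\ell_N(\alpha)-\ell_\infty(\alpha)|\pto0$ for a function $\ell_\infty$ whose only maximizer is $\alpha_0$.
\item[(ii)]
On a convex neighborhood $\mathcal A_0$ of $\alpha_0$, $\ell_N$ is twice continuously differentiable and
$\sup_{\alpha\in\mathcal A_0}\|\nabla^2\ell_N(\alpha)+H(\alpha)\|\pto0$.
The function $H$ is continuous at $\alpha_0$, and $H_0=H(\alpha_0)$ is positive definite.
\item[(iii)]
At $\alpha_0$,
\begin{gather*}
\max_i\sum_{j=1}^N\bigl(\|\mathcal W_{ij}\|+\|\mathcal W_{ji}\|+\|\mathcal L_{ij}\|+\|\mathcal L_{ji}\|\bigr)=O_p(1),\\
\frac1N\sum_{i=1}^N\bigl(\|X_i\|+\|z_i\|+\|\bar w_i\|+\|\bar y_{i,-1}\|\bigr)^{4+\zeta}=O_p(1).
\end{gather*}
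\end{enumerate}
\end{assumption}

\begin{assumption}[Predictable score covariance]\label{ass:covariance}
For a finite positive definite matrix $\Omega$,
\[
\frac1N\sum_{i=1}^N\E(g_ig_i'\mid\mathcal F_{i-1})\pto\Omega .
\]
\end{assumption}

Assumptions~\ref{ass:errors}, \ref{ass:loadings}, and~\ref{ass:covariance} are the like-numbered assumptions of \citet{bai-chen-2026}.
Assumption~\ref{ass:regularity} keeps only what we use from their Assumption~3.
Part~(i) comes from their items 1 and 3 and their definition of the parameter space, and part~(ii) from items 2 and 5.
Part~(iii) is contained in item 4, which also bounds two derivatives of these quantities on $\mathcal A_0$.
No hypothesis has been added.

\subsection{Consistency and Asymptotic Normality}\label{subsec:proof}

Fix a vector $a$ conformable with $\alpha$, with components $a_\rho,a_\phi,a_\beta,\dots$.
A dot denotes the derivative at $\alpha_0$ in the direction $a$.

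\paragraph{Step 1: the score.}
Since $y=J^{-1}(h+e)$, we have $-\dot e=\dot h-\dot Jy=d+Ge$, where $G=-\dot JJ^{-1}$ and $d=\dot h+Gh$.
In the present model,
\begin{equation}\label{eq:Gd}
G=a_\rho\mathcal W+a_\phi\mathcal L,\qquad
d_i=a_\rho\bar w_i+a_\phi\bar y_{i,-1}+X_ia_\beta+\dot\delta+(\dot FA+F\dot A)z_i .
\end{equation}
Differentiating \eqref{eq:criterion} gives
\begin{equation}\label{eq:score}
\begin{aligned}
Na'S_N
&=-\tr G-\tfrac12\tr(\Gamma^{-1}\dot\Gamma)
+e'\Gamma^{-1}(d+Ge)+\tfrac12e'\Gamma^{-1}\dot\Gamma\Gamma^{-1}e\\
&=e'b+e'Qe-\tr(Q\Gamma),
\end{aligned}
\end{equation}
where $b=\Gamma^{-1}d$ and $Q=\Gamma^{-1}G+\frac12\Gamma^{-1}\dot\Gamma\Gamma^{-1}$ are $\mathcal C_N$-measurable.
By \eqref{eq:residuals} and independence, $\tr(Q\Gamma)=\E_N(e'Qe)$.
The score is therefore centered, and $\sum_ig_i=NS_N$.
Taking conditional expectations in \eqref{eq:score} assigns each term to the largest unit index it contains:
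\begin{equation}\label{eq:increment}
a'g_i=e_i'b_i+\bigl\{e_i'Q_{ii}e_i-\E_N(e_i'Q_{ii}e_i)\bigr\}
+\sum_{j<i}e_i'(Q_{ij}+Q_{ji}')e_j .
\end{equation}

\paragraph{Step 2: a moment bound.}
Let $p=\min\{3,\,2+\zeta/2\}$, so that $2<p\le3$ and $2p\le4+\zeta$.
By Cauchy--Schwarz and \eqref{eq:residuals}, the conditional $L^p$ norm of $\|e_i\|\,\|e_j\|$ is at most $c^2$, whether or not $i=j$.
The triangle inequality in \eqref{eq:increment} gives
\begin{equation*}
\bigl(\E_N|a'g_i|^p\bigr)^{1/p}
\le c\|b_i\|+c^2\sum_{j=1}^N\bigl(\|Q_{ij}\|+\|Q_{ji}\|\bigr).
\end{equation*}
The matrices $\Gamma^{-1}$ and $\dot\Gamma$ are block diagonal, with blocks that do not depend on $N$.
Hence, by \eqref{eq:Gd} and Assumption~\ref{ass:regularity}(iii), the last sum is $O_p(1)$ uniformly in $i$, and $N^{-1}\sum_i\|b_i\|^p=O_p(1)$.
Consequently,
\begin{equation}\label{eq:moment}
\frac1N\sum_{i=1}^N\E_N|a'g_i|^p=O_p(1).
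\end{equation}

\paragraph{Step 3: the normal limit.}
Put $s=a'\Omega a$ and $V_N=N^{-1}\sum_i\E\{(a'g_i)^2\mid\mathcal F_{i-1}\}$.
Apply Lemma~\ref{lem:cf} of Appendix~\ref{app:cf}, conditionally on $\mathcal C_N$, to the martingale differences $a'g_i/\sqrt N$:
\begin{equation*}
\Bigl|\E_N\ee^{\ii\sqrt Na'S_N}-\ee^{-s/2}\Bigr|
\le\frac2{N^{p/2}}\sum_{i=1}^N\E_N|a'g_i|^p
+3\,\E_N\bigl(1-\ee^{-|V_N-s|/2}\bigr).
\end{equation*}
The first term is $O_p(N^{1-p/2})=o_p(1)$ by \eqref{eq:moment}.
The second is nonnegative, and its expectation tends to zero by Assumption~\ref{ass:covariance} and bounded convergence.
Thus
\begin{equation}\label{eq:cf}
\E_N\ee^{\ii\sqrt Na'S_N}\pto\ee^{-a'\Omega a/2}\qquad\text{for every }a .
\end{equation}
Taking expectations and using L\'evy's continuity theorem, we obtain $\sqrt NS_N\Rightarrow\mathcal N(0,\Omega)$.

\paragraph{Step 4: from the score to the estimator.}
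This step is the usual one for QML estimators \citep{white-1982}.
By Assumption~\ref{ass:regularity}(i), $\ell_\infty$ is a uniform limit of continuous functions and hence continuous.
For $\epsilon>0$, compactness gives $\gamma>0$ such that $\ell_\infty(\alpha)\le\ell_\infty(\alpha_0)-\gamma$ whenever $\|\alpha-\alpha_0\|\ge\epsilon$.
Since $\ell_N(\widehat\alpha)\ge\ell_N(\alpha_0)$,
\[
\Pr(\|\widehat\alpha-\alpha_0\|\ge\epsilon)
\le\Pr\Bigl(2\sup_\alpha|\ell_N(\alpha)-\ell_\infty(\alpha)|\ge\gamma\Bigr)\to0 .
\]
With probability tending to one, $\widehat\alpha$ is therefore interior and lies in $\mathcal A_0$.
The first-order condition then reads
\[
S_N=\bar H_N(\widehat\alpha-\alpha_0),\qquad
\bar H_N=-\int_0^1\nabla^2\ell_N\bigl(\alpha_0+u(\widehat\alpha-\alpha_0)\bigr)\,du .
\]
Consistency and Assumption~\ref{ass:regularity}(ii) give $\bar H_N\pto H_0$.
As $\sqrt NS_N=O_p(1)$,
\[
\sqrt N(\widehat\alpha-\alpha_0)=H_0^{-1}\sqrt NS_N+o_p(1).
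\]
Adding a remainder $R=o_p(1)$ changes a conditional characteristic function at $a$ by at most $\E_N\min\{2,|a'R|\}=o_p(1)$.
Together with \eqref{eq:cf}, this proves Theorem~1 of \citet{bai-chen-2026}.

\begin{theorem}[Consistency and asymptotic normality]\label{thm:main}
If Assumptions~\ref{ass:errors}--\ref{ass:covariance} hold, then $\widehat\alpha\pto\alpha_0$ and
\[
\sqrt N(\widehat\alpha-\alpha_0)\Rightarrow\mathcal N\bigl(0,\;H_0^{-1}\Omega(H_0^{-1})'\bigr).
\]
The limit also holds given $\mathcal C_N$: the conditional characteristic function converges pointwise in probability to that of this normal law.
\end{theorem}

\begin{remark}[Agreement with the rearranged scores]\label{rem:agreement}
If $a$ selects $\rho$, then $b_i=\Sigma^{-1}\bar w_i$ and $Q_{ij}=\Sigma^{-1}\mathcal W_{ij}$.
If $a$ selects $\phi$, then $b_i=\Sigma^{-1}\bar y_{i,-1}$ and $Q_{ij}=\Sigma^{-1}\mathcal L_{ij}$.
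For any other coordinate, $G=0$, the matrix $Q$ is block diagonal, and \eqref{eq:increment} is the ordinary unit score.
These are the formulas in Appendix~D of \citet{bai-chen-2026}, so $\Omega$ is their $\Omega(\alpha_0)$.
\end{remark}

\section{Model Extensions}\label{sec:extensions}

The particular forms of $J$ and $h$ entered the proof only through \eqref{eq:Gd}.
Consider any criterion of the form \eqref{eq:criterion} with $J$, $h$, and $\Sigma$ smooth in $\alpha$, and with $J$ and $h$ measurable with respect to $\mathcal C_N$.
Suppose that its true residuals are conditionally independent and satisfy \eqref{eq:residuals}, and that it satisfies Assumptions~\ref{ass:regularity}(i)--(ii) and~\ref{ass:covariance} with $J(\alpha)$ nonsingular.
Then Steps 1--4 apply unchanged, provided that in every direction $a$
\[
\max_i\sum_{j=1}^N\bigl(\|G_{ij}\|+\|G_{ji}\|\bigr)=O_p(1),
\qquad
\frac1N\sum_{i=1}^N\|d_i\|^p=O_p(1).
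\]
The two extensions in Section~5 of \citet{bai-chen-2026} have this form.
A lagged spatial outcome subtracts $\xi W\otimes L_T$ from $J$, and the second-order model has
\[
J=\{(I_N-\kappa_1W)(I_N-\kappa_2W)\}\otimes I_T-(\phi I_N+\xi_1W+\xi_2W^2)\otimes L_T .
\]
In both cases the additional regressors and initial-outcome terms go into $h$.
No further score calculation is needed.

\section{Conclusion}\label{sec:conclusion}

The limit theorem of \citet{bai-chen-2026} follows from one score identity, one moment bound at the true parameter, and one telescoping sum.
The score identity treats structural and nuisance parameters together, and the telescoping sum takes the place of the martingale central limit theorem.
Neither depends on the particular spatial or dynamic filter.

\appendix

\begin{center}
\textbf{\large Appendix: Technical Details}
\end{center}

\section{A Bound for the Characteristic Function}\label{app:cf}

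Bounds that combine a sum of $p$th moments with the deviation of the predictable variance go back to \citet{heyde-brown-1970}.
Compensating the complex exponential by that variance is also classical \citep{brown-1971}, as is telescoping against the remaining variance \citep{bolthausen-1982}.
When the total variance is random, the usual device is to stop the martingale and append artificial increments; see \citet{mourrat-2013} and \citet{rollin-2017}.
Our variation is the two-sided weight $m_k$ below, which makes that construction unnecessary.
The limit theorem implied by the lemma is not new.

\begin{lemma}[Weighted telescoping]\label{lem:cf}
Let $U_1,\dots,U_N$ be real martingale differences for a filtration $(\mathcal F_k)_{k=0}^N$, with finite moments of order $p\in(2,3]$.
Write $\E_{k-1}=\E(\,\cdot\mid\mathcal F_{k-1})$, $v_k=\E_{k-1}U_k^2$, and $V_k=v_1+\dots+v_k$, with $V_0=0$.
For every $s\ge0$,
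\[
\Bigl|\E\,\ee^{\ii(U_1+\dots+U_N)}-\ee^{-s/2}\Bigr|
\le2\sum_{k=1}^N\E|U_k|^p+3\,\E\bigl(1-\ee^{-|V_N-s|/2}\bigr).
\]
\end{lemma}

\begin{proof}
\textit{One increment.}
For real $x$ and $v\ge0$, Taylor's formula gives
\[
|\ee^{\ii x}-1-\ii x+x^2/2|\le\min\{x^2,|x|^3\}\le|x|^p,
\qquad
|\ee^{-v/2}-1+v/2|\le\min\{v,v^2\}\le v^{p/2}.
\]
Since $\E_{k-1}U_k=0$, and $v_k^{p/2}\le\E_{k-1}|U_k|^p$ by Jensen's inequality,
\begin{equation}\label{eq:one-step}
\bigl|\E_{k-1}\ee^{\ii U_k}-\ee^{-v_k/2}\bigr|\le2\,\E_{k-1}|U_k|^p .
\end{equation}

\medskip\noindent
\textit{The weight.}
Put $m_k=\ee^{-|V_k-s|/2}$ and $q_k=\ee^{-(V_k-s)_+/2}$, where $x_+=\max\{x,0\}$.
Both are $\mathcal F_{k-1}$-measurable, and $0<m_k\le q_k\le q_{k-1}\le q_0=1$.
The identity $|x|=2x_+-x$ gives $m_k\ee^{-v_k/2}=m_{k-1}(q_k/q_{k-1})^2$.
Because $1-u^2\le2(1-u)$ and $m_{k-1}\le q_{k-1}$,
\begin{equation}\label{eq:weight}
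0\le m_{k-1}-m_k\ee^{-v_k/2}\le2(q_{k-1}-q_k).
\end{equation}

\medskip\noindent
\textit{Telescoping.}
Let $Z_k=m_k\ee^{\ii(U_1+\dots+U_k)}$, so that $Z_0=\ee^{-s/2}$.
By \eqref{eq:one-step} and \eqref{eq:weight},
\[
|\E_{k-1}Z_k-Z_{k-1}|
=\bigl|m_k\E_{k-1}\ee^{\ii U_k}-m_{k-1}\bigr|
\le2\,\E_{k-1}|U_k|^p+2(q_{k-1}-q_k).
\]
Taking expectations and summing over $k$ yields
\[
|\E Z_N-\ee^{-s/2}|\le2\sum_{k=1}^N\E|U_k|^p+2\,\E(1-q_N).
\]
Finally, $1-q_N\le1-m_N$ and $|\ee^{\ii(U_1+\dots+U_N)}-Z_N|=1-m_N$, which gives the stated bound.
\end{proof}

\end{document}
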